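# PTA: Priced Task Allocation for the Optimal Trade-off between Time and Resources in Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy asynchronous methods collect a batch of $B$ tasks quickly but waste resources, while waste-free allocation can be arbitrarily slow. We determine the whole trade-off between time and resources up to $\widetilde O(\sqrt B)$ tasks, for arbitrary computation time distributions and against all adaptive schedulers. A deadline and a budget, counted in worker time or in launched tasks, define a computable *capacity*. No scheduler is likely to exceed it by much more than $\sqrt B$ tasks, and an efficient scheduler comes within $\widetilde O(\sqrt B)$ of it with high probability. When the resource is worker time, the workers need no coordination and the distributions can be learned. Our method, PTA (Priced Task Allocation), matches with multiplicative factor one the best scheduler that knows the distributions and collects $B+b$ tasks per round, for a slack $b$ as small as $\widetilde O(\sqrt B)$. Learning costs as much as $\widetilde O(1+nB/b^2)$ rounds, which is optimal up to logarithms for $n\ge2B$ workers. We deduce the optimal joint time and resource complexity of parallel nonconvex stochastic optimization.

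## 1 Introduction

We study the task allocation problem of Maranjyan et al. (2025a), in which $n$ workers execute an iterative method:

- An iteration requires $B$ interchangeable tasks.
- A worker runs one task at a time, and the duration is drawn from an unknown distribution specific to that worker.
- Both the waiting time and the resources consumed matter.

Greedy Task Allocation (GTA) keeps every worker busy until $B$ results arrive. When $n\gg B$, almost all of this work is discarded. Adaptive Task Allocation (ATA) launches exactly $B$ tasks and waits for all of them. For sub-exponential times, it learns to be within a factor $1+4\eta\ln B$ of the best allocation fixed in advance, where $\eta$ measures the relative spread of the times.

Neither extreme need be good. Suppose that $n\gg B$ and a task takes $1$ or $M$ time units with equal probability. A waste-free scheduler needs expected time at least $M/2$, and GTA uses at least $n$ units of worker time. Launching $3B$ tasks and stopping them after one unit typically takes time $1$ and worker time $3B$.

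Our goal is to find which pairs of time and resources can be reached by *any* scheduler, and to reach them without knowing the distributions.

### 1.1 A Motivating Example: Resource-Optimal Parallel SGD

Consider finding a point with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$. Here $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and a task returns an unbiased gradient with variance at most $\sigma^2$. For fixed computation times, Tyurin and Richtárik (2023) proved that minibatch SGD with GTA has the optimal time complexity. Their bound charges nothing for keeping a worker busy. Section 5.3 gives the optimal complexity when busy time has a price and the times are arbitrary random variables.

### 1.2 Contributions

We first characterize the reachable pairs through a capacity formula with a matching converse (Theorem 4.1). It covers both measures of waste, worker time and discarded tasks. For worker time, we then introduce PTA, which learns the optimal trade-off without tail or gap assumptions (Theorem 4.2). We show that its learning cost is minimax optimal up to logarithms when $n\ge2B$ (Theorem 5.1). Finally, we prove that no zero-respecting asynchronous gradient method beats optimally scheduled minibatch SGD by more than a constant factor (Theorem 5.2).

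## 2 Related Work

The closest work is ATA and its refined analysis by Begunov et al. (2026). The latter improves the factor to $1+4\varphi\ln\min\{n,B\}$, where $\varphi\le\eta$ tends to zero if $B$ grows while the workers stay fixed. Both papers assume sub-exponential times and compete only with allocations fixed before the round. Optimal adaptive rules are delicate even for exponential times without waste (Coffman et al., 1987).

Timeouts go back to Luby et al. (1993) and, for identical parallel machines, to Luby and Ertel (1994). Cayci et al. (2020) learn timeouts when one task runs at a time. MindFlayer SGD (Maranjyan et al., 2025b) uses them to bound the running time of parallel SGD. Wang et al. (2015) and Aktaş and Soljanin (2019) compute latency and cost for particular families of replication and relaunch rules. These works do not give the frontier over all schedulers for heterogeneous workers. Agarwal et al. (2023) learn general monotone stochastic problems, given an offline algorithm and a bounded objective.

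Several of our tools have earlier sources. Replacing a shared constraint by a price is the relaxation of Whittle (1988). Lemma E.2 adapts the coupling of Marton (1986), whose online form appears in Etesami et al. (2020). Planning with a dominated empirical distribution follows Guo et al. (2019). Lemma A.1 is related to the observation of Reuveni (2016) that optimal restarts normalize fluctuations. Comparing with the optimum of a slightly harder problem is in the spirit of Bulow and Klemperer (1996).

## 3 Problem Setup

### 3.1 Task Allocation Protocol

Time is divided into ticks. In each tick, a *scheduler* tells each worker to rest, to continue its unfinished task, or to drop that task and launch a new one. It may randomize and use everything observed so far. It may close the round at any time after $B$ tasks are complete, and unfinished tasks are then lost.

Running a task for $a\ge1$ ticks on worker $i$ costs
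$$\chi_i(a)=\kappa_i+c_ia,\qquad \kappa_i,c_i\ge0,$$
whether or not the task finishes. We put $\chi_i(0)=0$. The costs are known. Taking $\kappa_i=0$ and $c_i=1$ measures total worker time, while $\kappa_i=1$ and $c_i=0$ counts launches. We write $T$, $W$ and $N$ for the duration, the total cost and the number of completed tasks.

### 3.2 Modeling Assumptions

**Assumption 3.1.** Task durations are independent. Those of worker $i$ are distributed as $X_i\in\{1,2,\dots\}\cup\{\infty\}$, with distribution function $F_i$. At least one $X_i$ is finite with positive probability.

No moments are required, and a task may never finish. Let $m_i(a)=\mathbb E[X_i\wedge a]$, and let $h_i(a)=\mathbb P(X_i=a\mid X_i\ge a)$ be the hazard. Throughout, $C$ is a sufficiently large numerical constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide only numerical constants.

### 3.3 Objective of the Allocation Algorithm

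A run *meets* $(B,D,w)$ if it completes $B$ tasks within $D$ ticks at cost at most $w$. Our first objective is to determine which triples can be met.

For repeated rounds we use the loss $T+W$. Scaling the costs selects a point of the trade-off, and zero costs give pure running time. Define
$$J(B)=\inf\ \mathbb E[T+W],$$
where the infimum is over all schedulers that know $F_1,\dots,F_n$ and collect $B$ tasks. This class contains GTA and every waste-free rule. The function $J$ is finite, nondecreasing, subadditive and at least $1$. Our second objective is to bound, in terms of $J$, the expected total loss $\mathcal C_K$ over $K$ rounds when the distributions are unknown.

## 4 Priced Task Allocation

### 4.1 Reduction to One Worker and the Capacity

Consider one worker with durations $X\sim F$ and $t$ ticks left. It earns $1$ per completed task and pays costs $\chi$. Choosing a timeout $\tau$ at each launch, it can earn an expected profit $V(t)=V_F(t;\chi)$, where $V(0)=0$ and
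$$V(t)=\max\Big\{0,\ \max_{1\le\tau\le t}\mathbb E\big[\mathbf 1\{X\le\tau\}-\chi(X\wedge\tau)+V(t-X\wedge\tau)\big]\Big\}.\tag{1}$$
This function is nondecreasing in $t$. For a deadline $D$ and a budget $w>0$, define
$$\operatorname{Cap}(D,w)=\inf_{\lambda>0}\Big\{\lambda w+\sum_{i=1}^nV_{F_i}(D;\lambda\chi_i)\Big\}.$$

A *plan* gives each worker a table. When the worker is free with $t$ ticks left, the table tells it either to rest for one tick or to launch with a stated timeout. Workers following a plan never communicate.

**Theorem 4.1** (Proof in Appendix B). *Suppose Assumption 3.1 holds, and let $\delta\in(0,1/2]$.*

*(a) Every scheduler meets $(B,D,w)$ with probability at most*
$$\exp\Big(-\frac{(B-\operatorname{Cap}(D,w))_+^2}{2B}\Big).$$

*(b) If $\operatorname{Cap}(D,w)\ge B+b$ with $C\sqrt B\ln(nDB/\delta)\le b\le B$, then a scheduler using $\operatorname{poly}(n,B,D)$ arithmetic operations meets $(B,D,w)$ with probability at least $1-\delta$.*

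*(c) If all $\kappa_i=0$, the scheduler in (b) can be a plan, and $C\sqrt B\ln(B/\delta)\le b\le B$ suffices.*

So if any scheduler meets $(B+2b,D,w)$ with probability $\delta$, an efficient one meets $(B,D,w)$ with probability $1-\delta$. For example, suppose some waste-free rule has probability $\delta$ of finishing $B+2b$ tasks by time $D$. Then we can collect $B$ tasks by time $D$ with probability $1-\delta$, discarding at most $2b=\widetilde O(\sqrt B)$ tasks.

The order $\sqrt B$ cannot be reduced. A single cost-free worker with hazard $1/2$ has capacity $D/2$ and completes a $\mathrm{Bin}(D,1/2)$ number of tasks.

### 4.2 Comparison with Weakly Coupled Control

Error bounds for price relaxations usually fix the horizon and the local state space and let $n$ grow (see, e.g., Brown and Smith, 2020). Here the horizon and the state spaces are unbounded, and one worker may supply the entire batch or a vanishing fraction of a task. The error in part (c) nevertheless depends only on $B$ and $\delta$.

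### 4.3 Priced Task Allocation Algorithm

Put $\theta=b/(100B)$. Given estimates $G_i$ of $F_i$ and a pair $(D,w)$, define the prices
$$\lambda_j=\frac{2nD+B}{w}\Big(1+\frac\theta D\Big)^{1-j},\qquad j=0,\dots,j^*,$$
where $j^*$ is the first index with $\lambda_jw\le\theta B$. Let $V_{i,j}(t)=V_{G_i}(t;\lambda_j\chi_i)$. *Table $j$* of worker $i$ launches with a maximizing timeout in (1) if $V_{i,j}(t)>0$, and rests otherwise. The pair $(D,w)$ is *certified* if
$$\lambda_jw+\sum_iV_{i,j}(D)\ge B+\tfrac34b\qquad\text{for all }j.\tag{2}$$

For $0\le j<j^*$, $1\le i\le n$ and $0\le s\le D$, plan $(j,i,s)$ is defined as follows. Workers before $i$ use table $j+1$, and workers after $i$ use table $j$. Worker $i$ uses table $j+1$ when $t>s$ and table $j$ when $t\le s$. We list these plans by increasing $j$, then increasing $i$, then decreasing $s$. The *spending ratio* of a run is
$$\psi=\frac{\lambda_{j+1}W+B}{\lambda_{j+1}w+B}.$$
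An *attempt* runs a plan for $D$ ticks and is cut off before its cost would exceed $w$.

> **Algorithm 1: PTA (Priced Task Allocation)**
>
> **Input:** $B$, $K$, slack $b$, accuracy $\delta$, costs $c_i$.
>
> 1. For $H=2,4,8,\dots$, put $\ell=C\ln(nBKH/\delta)$ and compute fresh estimates $G_i$ at scale $H$ (Appendix C.1). Stop when some pair with $D+w\le H$, where $w$ is a positive multiple of $\delta$, is certified. Take such a pair with the least $D+w$.
> 2. Say that a plan *passes* if at least half of $\lceil18\ell\rceil$ attempts are not cut off and have $\psi\le1-3\theta$. By bisection on the list, find a passing plan whose successor does not pass.
> 3. In every remaining round, repeat attempts of this plan until one yields $B$ tasks. If $R=\lceil\log_2(8K^2)\rceil$ consecutive attempts fail, return to line 1.

Lines 1 and 2 take place inside the current round, and their time and cost count toward $\mathcal C_K$.

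### 4.4 Upper Bound on the Total Loss

**Theorem 4.2** (Proof in Appendix C). *Suppose Assumption 3.1 holds and all $\kappa_i=0$. Let $\delta\in(0,1/2]$, let $b$ be an integer with $C\sqrt B\ln(B/\delta)\le b\le B$, and put $J'=J(B+b)$. PTA collects at least $B$ tasks in every round, and*
$$\mathcal C_K\le(1+10\delta)KJ'+O\Big(\Big(1+\frac{nB}{b^2}\Big)\ln^4\frac{nBKJ'}{\delta}\Big)J'.$$
*Its expected number of arithmetic operations is polynomial in $n,B,K,J'$ and $1/\delta$.*

With $\delta=1/K$, the multiplicative factor becomes one:
$$\mathcal C_K\le\big(K+\widetilde O(1+nB/b^2)\big)\,J(B+b).$$

**Remark 4.3.** The slack is usually harmless. Subadditivity always gives $J(B+b)\le2J(B)$, and also
$$\prod_{x=B}^{2B-1}\frac{J(x+b)}{J(x)}=\prod_{k=0}^{b-1}\frac{J(2B+k)}{J(B+k)}\le2^b.$$
So on every instance, the geometric mean of this ratio over batch sizes in $[B,2B)$ is at most $1+b/B$.

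**Remark 4.4.** Unlike ATA, PTA must be able to stop a running task. Its computation is polynomial in the number of ticks, not in the logarithm of that number. Learning with launch fees $\kappa_i>0$ remains open, as does an efficient $(1+o(1))$-approximation with no slack.

## 5 Theoretical Results

### 5.1 Guarantees for PTA

**Proof sketch.** Three facts drive Theorems 4.1 and 4.2.

First, a worker can always drop its task, so an unfinished task is worth between $0$ and $1$. The profit $N-\lambda W$ of any scheduler therefore has a Poisson-type upper tail. This gives the converse.

Second, under an optimal timeout the opportunity cost of a launch has an exponential tail, whatever the distribution. Hence (1) is stable under estimation error, and a plan that spends its budget collects its tasks.

Third, the budget can be spent almost exactly. Without launch fees, each worker is busy until a nearly deterministic time, so $W$ concentrates and bisection finds the right plan. With launch fees, $W$ need not concentrate. We then find a plan that succeeds with inverse polynomial probability, and steer it to success by sacrificing $\widetilde O(\sqrt B)$ tasks.

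### 5.2 Lower Bound on the Cost of Learning

**Theorem 5.1** (Proof in Appendix D.1). *Let $n\ge2B$, $C\sqrt B\ln(BK)\le b\le B/C$ and $K\ge nB/b^2$. For every learning scheduler there is an instance with zero costs on which*
$$\mathcal C_K\ge\big(K+\Omega(nB/b^2)\big)\,J(B+b).$$

### 5.3 Guarantees for Parallel SGD

Return to Section 1.1, with all $\kappa_i=0$ and with gradient noise independent of the durations. A method launches and stops tasks as in Section 3.1, chooses a query point for each launch, and need not work in rounds. It is *zero-respecting* if its queries and its output are supported on coordinates where some previously received gradient was nonzero. Its loss is its total time plus its total cost. Define
$$\rho_i(D)=\max_{1\le\tau\le D}\frac{F_i(\tau)}{m_i(\tau)},$$
$$\bar J(B)=\min\Big\{D+\sum_ic_iy_i:\ D\in\mathbb N,\ 0\le y_i\le D,\ \sum_i\rho_i(D)y_i\ge B\Big\}.$$

**Theorem 5.2** (Proof in Appendix D.2). *Suppose Assumption 3.1 holds. Let $\varepsilon\le L\Delta/C$ and $B=\max\{1,\lceil\sigma^2/\varepsilon\rceil\}$. For any given distributions and costs, the minimax expected loss of zero-respecting methods is*
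$$\Theta\Big(\frac{L\Delta}{\varepsilon}\,\bar J(B)\Big).$$
*Without knowing the distributions, minibatch SGD with PTA has expected loss $\big(O(L\Delta/\varepsilon)+\widetilde O(1+n/B)\big)\bar J(B)$.*

For zero costs and deterministic times $\tau_1\le\dots\le\tau_n$, the quantity $\bar J(B)$ is of order $\min_k\max\{\tau_k,\ B/\sum_{i\le k}\tau_i^{-1}\}$. This recovers the complexity of Tyurin and Richtárik (2023).

## A The One-Worker Problem

In Appendices A–C we use
$$\theta=\frac b{100B},\qquad r=1-2\theta,\qquad \Lambda=\ln B,\qquad u=\frac{\theta^2B}{\Lambda}.$$
For $C$ large, the condition $C\sqrt B\ln(B/\delta)\le b\le B$ implies $\Lambda\ge1$ and
$$u\ge\ln(12/\delta),\qquad \theta B\ge6(1+\Lambda),\qquad \theta B\ge2\sqrt{B\ln(6/\delta^2)}.\tag{3}$$

Given $V=V_F(\cdot\,;\chi)$ and $t$, define the *opportunity cost*
$$g(a)=\chi(a)+V(t)-V(t-a),\qquad 0\le a\le t.$$
It is nondecreasing, and $g(0)=0$.

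**Lemma A.1.** *Suppose $V(t)>0$. Let $\tau$ be a maximizer in (1), and let $Y=g(X\wedge\tau)$. Then $\mathbb EY=F(\tau)$, and $\mathbb E(Y-x)_+\le F(\tau)e^{-x}$ for all $x\ge0$.*

*Proof.* Equation (1) says that $F(a)\le\mathbb Eg(X\wedge a)$ for $0\le a\le t$, with equality at $a=\tau$. Put $\phi(x)=\mathbb E(Y-x)_+$. If $a<\tau$ and $g(a)\le x<g(a+1)$, then
$$\phi(x)\le\phi(g(a))=\mathbb EY-\mathbb Eg(X\wedge a)\le F(\tau)-F(a)\le\mathbb P(X>a)=\mathbb P(Y>x).$$
Also $\phi(x)=0$ for $x\ge g(\tau)$. So the Lipschitz function $\phi$ satisfies $\phi\le-\phi'$ almost everywhere, and $\phi(0)=F(\tau)$. ∎

Call a distribution function $G$ a *$\zeta$-model* of $F$ if, for every finite $a$,
$$G(a)\le\min\{F(a),\,1-e^{1-\Lambda}\},\qquad F(a)-G(a)\le\frac{\theta F(a)+\zeta m(a)}{1+\Lambda},\tag{4}$$
where $m(a)=\mathbb E[X\wedge a]$.

Under a model, $Y=g(\tau)$ has probability at least $e^{1-\Lambda}$. If $g(\tau)\ge1$, Lemma A.1 at $x=g(\tau)-1$ gives $e^{1-\Lambda}\le e^{1-g(\tau)}$. So every timeout in a table computed from a model satisfies
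$$g(\tau)\le\Lambda.\tag{5}$$

**Lemma A.2.** *Let $G$ be a $\zeta$-model of $F$, and let $\chi'(a)=(\chi(a)+\zeta a)/r$. Then $V_G(t;\chi)\ge rV_F(t;\chi')$ for all $t$.*

*Proof.* By continuity we may assume $\zeta>0$. We use induction on $t$. Let $V=V_F(\cdot\,;\chi')$, assume $V(t)>0$, and take $g,\tau,Y$ as in Lemma A.1.

Let $\tau'$ be the largest $a\le\tau$ with $g(a)\le\Lambda$. Then
$$F(\tau)-F(\tau')\le\mathbb P(Y>\Lambda)\le\mathbb E(Y-\Lambda+1)_+\le e^{1-\Lambda}F(\tau)\le\theta F(\tau).$$
Since $F(\tau)=\mathbb EY>0$, we have $\tau'\ge1$.

Let $X'\sim G$ and $d=(\theta F(\tau')+\zeta m(\tau'))/(1+\Lambda)$. By (4),
$$\mathbb Eg(X'\wedge\tau')-\mathbb Eg(X\wedge\tau')=\sum_{a<\tau'}\big(F(a)-G(a)\big)\big(g(a+1)-g(a)\big)\le\Lambda d.$$
Moreover, $\mathbb Eg(X\wedge\tau')\le F(\tau)$ and $\mathbb E[X'\wedge\tau']\ge m(\tau')$. Using the timeout $\tau'$ and the induction hypothesis,
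$$\begin{aligned}
V_G(t;\chi)-rV(t)&\ge G(\tau')+\zeta\,\mathbb E[X'\wedge\tau']-r\,\mathbb Eg(X'\wedge\tau')\\
&\ge F(\tau')-(1+\Lambda)d+\zeta m(\tau')-rF(\tau)\\
&=(1-\theta)F(\tau')-rF(\tau)\\
&\ge\big((1-\theta)^2-r\big)F(\tau)\ge0.\qquad∎
\end{aligned}$$

## B Proof of Theorem 4.1

### B.1 Proof of Part (a)

Apply the next lemma with $\chi_i'=\lambda\chi_i$ and $z=\lambda w$, and take the infimum over $\lambda$.

**Lemma B.1.** *Let $\chi_i'$ be any costs of the form in Section 3.1, and put $v=\sum_iV_{F_i}(D;\chi_i')$. The probability that a scheduler completes $B'$ tasks within $D$ ticks at $\chi'$-cost at most $z$ is at most $\exp(-(B'-z-v)_+^2/(2B'))$.*

*Proof.* Fix a worker with cost $\kappa+ca$ and hazard $h$. Let $A(t,a)$ be its optimal expected profit with $t$ ticks left when it holds a task of age $a$, where $a=0$ means no task. Then $A(0,a)=0$ and
$$A(t,a)=\max\{A(t-1,a),\,S(t,a),\,S(t,0)\},$$
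$$S(t,a)=-c-\kappa\mathbf 1\{a=0\}+h(a+1)\big(1+A(t-1,0)\big)+\big(1-h(a+1)\big)A(t-1,a+1).$$
Both functions are nondecreasing in $t$, so $A(t,a)=\max\{0,S(t,a),S(t,0)\}$. Thus pausing does not help, and $A(t,0)=V(t)$. The same identity and induction on $t$ give
$$A(t,0)\le A(t,a)\le1+A(t,0).$$

Let the scheduler rest once it has $B'$ tasks. Let $N_k$ be the number of completions in the first $k$ ticks. Let $Z_k$ be $N_k$, minus the cost so far, plus $\sum_iA_i(D-k,a_{i,k})$, where $a_{i,k}$ are the current ages. Then $Z_0=v$.

A resting worker contributes at most $0$ to an increment of $Z$. A worker running a task of age $a$ contributes at most $d(I-h)$, where $h=h(a+1)$, $I\sim\mathrm{Ber}(h)$ indicates completion, and
$$d=1+A(t-1,0)-A(t-1,a+1)\in[0,1].$$
Given the past, these indicators are independent across workers. For $\vartheta\ge0$ and $x=\vartheta d$, the inequality $e^{x-x^2/2}\le1+x$ gives
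$$\mathbb Ee^{x(I-h)-\vartheta^2I/2}\le\exp\big(h(e^{x-x^2/2}-1-x)\big)\le1.$$
Hence $\exp(\vartheta(Z_k-v)-\vartheta^2N_k/2)$ is a supermartingale.

Assume $B'>z+v$, and take $\vartheta=(B'-z-v)/B'\le1$. On the event in question, the exponent at $k=D$ is at least $(\vartheta-\vartheta^2/2)B'-\vartheta(z+v)=\vartheta^2B'/2$. Markov's inequality finishes the proof. ∎

### B.2 Spending the Budget Yields the Tasks

For parts (b) and (c), take $G_i=(1-e^{1-\Lambda})F_i$. By (3), this is a $0$-model. Lemma A.2 gives, for every $\lambda$,
$$\lambda w+\sum_iV_{G_i}(D;\lambda\chi_i)\ge r\operatorname{Cap}(D,w)\ge B+b-4\theta B.$$
So $(D,w)$ is certified. Lemmas B.2 and B.3 below use only that the $G_i$ are models and that (2) holds.

If $V_{i,j}(D)>0$, then $\lambda_j\chi_i(1)<1$. In $D$ ticks, worker $i$ incurs a cost $W_i\le D\chi_i(1)$. It follows that
$$\lambda_jW_i\le D\ \text{ under table }j,\qquad 0\le V_{i,j+1}(t)-V_{i,j}(t)\le1\quad(t\le D).\tag{6}$$
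Therefore the first plan of the list always has $\psi\le1/2$. By the choice of $j^*$, the last plan always has $\psi\ge1-\theta$.

We need a slightly larger family. For $s'\ge s$, plan $(j,i,s',s)$ is plan $(j,i,s)$, except that worker $i$ rests whenever it is free with $s<t\le s'$. Call it *admissible* if
$$V_{i,j+1}(s')-V_{i,j}(s)\le2\Lambda+1.$$
By (6), all plans with $s'=s$ are admissible.

**Lemma B.2.** *For an admissible plan, $\mathbb P(\psi\ge1-6\theta\text{ and }N<B+b/4)\le2e^{-u}$.*

*Proof.* For each launch let $Y=g(X\wedge\tau)$, where $g$ and $\tau$ come from the table in use and $X$ is the true duration. By (5), $Y\in[0,\Lambda]$. Since $G\le F$ and $g$ is nondecreasing, Lemma A.1 applied to $G$ shows that the conditional mean of $Y$ is at most $G(\tau)\le F(\tau)$.

Let $P$ be the sum of $F(\tau)$ over all launches. Order the launches by worker and then by time. By Lemma E.1, with probability at least $1-2e^{-u}$,
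$$N+B\ge(1-\theta)(P+B),\qquad \sum Y+B\le(1+\theta)(P+B).\tag{7}$$

The sum of $Y$ telescopes. For a worker $k\ne i$, it is at least $\lambda_{j+1}W_k+V_{k,j}(D)$. For worker $i$, let $t_1$ be the first remaining time at most $s'$ at which it is free. The same bound then holds after subtracting $V_{i,j+1}(t_1)-V_{i,j}(t_1\wedge s)$. By admissibility and (6), this is at most $2\Lambda+1\le\theta B$. If $\psi\ge1-6\theta$, then (2) gives
$$\sum Y+B\ge(1-7\theta)\Big(\lambda_{j+1}w+B+\sum_kV_{k,j}(D)\Big)\ge(1-8\theta)\big(2B+\tfrac34b\big).$$
With (7), we get $N+B\ge(1-10\theta)(2B+\tfrac34b)\ge2B+\tfrac34b-30\theta B\ge2B+b/4$. ∎

### B.3 Proof of Part (c)

**Lemma B.3.** *Let all $\kappa_i=0$, and consider a plan in the list of Section 4.3.*

*(i) With probability at least $1-2e^{-u}$, $|\psi-\mathbb E\psi|\le\theta\,\mathbb E\psi$.*

*(ii) If $\mathbb E\psi\le1$, the next plan has $\mathbb E\psi'\le\mathbb E\psi+\theta$.*

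*(iii) If $1-5\theta\le\mathbb E\psi\le1-2\theta$, then $W\le w$ and $N\ge B$ with probability at least $1-\delta$.*

*Proof.* Let $a_{k,j}=\max\{t\le D:V_{k,j}(t)=0\}$, so that $a_{k,j+1}\le a_{k,j}$. In plan $(j,i,s)$, a free worker $k$ launches exactly when $t$ exceeds a deterministic threshold $s_k$. For $k\ne i$, this threshold is $a_{k,j+1}$ or $a_{k,j}$. For $k=i$, it is the median of $a_{i,j+1}$, $s$ and $a_{i,j}$.

Each worker is thus busy for $D-s_k$ ticks, plus part of its last launch. With $\lambda=\lambda_{j+1}$, inequality (5) gives
$$\lambda W_k=\lambda c_k(D-s_k)+\xi_k,\qquad \xi_k\in[0,\Lambda],$$
where the $\xi_k$ are independent. Lemma E.1 yields $|\lambda W-\lambda\mathbb EW|\le\theta(\lambda\mathbb EW+B)$ with probability at least $1-2e^{-u}$. This is (i).

Decreasing $s$ by one affects only worker $i$ and moves $s_i$ by at most one. If $s_i$ moves, then $\lambda c_i<1$. So $\lambda\mathbb EW$ changes by at most $1+\Lambda\le\theta B$. Every other step in the list leaves the tables unchanged and multiplies $\psi$ by at most $1+\theta$. This proves (ii).

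Under the hypothesis of (iii), the event in (i) implies $1-6\theta\le\psi\le1$. Lemma B.2 and $4e^{-u}\le\delta$ finish the proof. ∎

The first plan with $\mathbb E\psi\ge1-4\theta$ satisfies the hypothesis of (iii), by (ii). The expectations are computable by dynamic programming, which proves part (c).

### B.4 Proof of Part (b)

For every $i$ and $j$, draw an independent run $\omega_{i,j}$ of worker $i$ under table $j$. Such a run divides $[0,D]$ into *steps*, each a launch or a resting tick. Their endpoints, measured in remaining time, are the *breakpoints*. By (5), each step lowers $V_{i,j}$ by at most $\Lambda$ and costs at most $\Lambda/\lambda_j$.

We transform the runs $(\omega_{i,0})_i$ into $(\omega_{i,j^*})_i$ one step at a time. For $j=0,\dots,j^*-1$, and within that for $i=1,\dots,n$, give worker $i$ the part of $\omega_{i,j+1}$ from $D$ down to a breakpoint $s'$, followed by the part of $\omega_{i,j}$ from a breakpoint $s\le s'$ down to $0$. Start with $s'=s=D$, and let $s'_+$ be the next breakpoint of $\omega_{i,j+1}$ below $s'$.

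- If $s'_+\ge s$, replace $s'$ by $s'_+$.
- Otherwise, move $s$ to the next breakpoint of $\omega_{i,j}$.

Continue until $s'=s=0$.

Every tuple $(j,i,s',s)$ visited is admissible. Lowering $s'$ preserves admissibility. When $s$ moves down from $s_-$, we have $s'_+<s_-$, so by (6),
$$V_{i,j+1}(s')\le\Lambda+V_{i,j+1}(s'_+)\le\Lambda+1+V_{i,j}(s_-)\le2\Lambda+1+V_{i,j}(s).$$

Along this walk, $\psi$ starts at most $1/2$ and ends at least $1-\theta$. A move changes it by at most $\Lambda/B\le\theta$, and a change of $j$ multiplies it by at most $1+\theta$. So for every realization, some visited tuple has $\psi\in[1-6\theta,1-5\theta]$.

There are at most $M=j^*n(D+1)^2=\operatorname{poly}(n,B,D)$ tuples. Hence one fixed admissible tuple has this property with probability at least $1/M$. Given that $s$ is a breakpoint, the remainder of $\omega_{i,j}$ is a fresh run from $s$, independent of the other runs. Therefore the actual plan $(j,i,s',s)$ also has $\psi\in[1-6\theta,1-5\theta]$ with probability at least $1/M$.

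In that case $\lambda W\le\lambda w-1$, where $\lambda=\lambda_{j+1}$. The hypothesis on $b$ gives $u\ge\ln(4M)$. By Lemma B.2, the event
$$\mathcal E=\Big\{N\ge B+b/4,\ \ \sum_k\lceil n\lambda W_k\rceil\le n\lambda w\Big\}$$
has probability at least $1/(2M)$, and it implies $W\le w$. Apply Lemma E.2 with $B'=\lceil B+b/4\rceil$. The number of tasks lost is at most $6\sqrt{B'\ln(2M/\delta)}\le b/4$, as required.

It remains to check the computation. Under a plan, the joint law of one worker's numbers of launches, busy ticks and completions is computable by dynamic programming. The workers are independent, also after conditioning on any initial sequence of outcomes. The event $\mathcal E$ compares two sums of nonnegative integers with polynomially bounded thresholds, so its conditional probabilities are computable by convolution. We can therefore find the plan by enumeration and carry out Lemma E.2 in polynomial time. ∎

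## C Proof of Theorem 4.2

### C.1 Estimation at Scale $H$

Put
$$\zeta_i=\frac{\theta B}{H}\Big(c_i+\frac1n\Big),\qquad \alpha=\frac\theta{1+\Lambda},\qquad z_i=\frac{\zeta_i}{2(1+\Lambda)}.$$
If $z_i\ge1$, set $G_i=0$ and leave worker $i$ idle.

Otherwise, let $\tau_i^*$ be the least power of two that is at least $1/z_i$. For each $\tau\in\{1,2,4,\dots,\tau_i^*\}$, worker $i$ repeats launches with timeout $\tau$ until they have used at least $E_i=32\ell/(\alpha z_i)$ ticks. Let $M$ be the number of these launches. For $\tau/2<a\le\tau$, let $\bar F(a)$ be the fraction that finished within $a$ ticks, and put
$$G^0(a)=\Big(1-\frac\alpha2\Big)\Big(\bar F(a)-\frac{2\ell}{\alpha M}\Big)_+.$$
Finally, set $G_i(a)=\max\{G^0(a'):a'\le a\wedge\tau_i^*\}$. All workers do this in parallel.

**Lemma C.1.** *This procedure has loss $O(\ell^4H\,nB/b^2)$. With probability at least $1-3n^2He^{-\ell}$, every $G_i$ is a $\zeta_i$-model of $F_i$.*

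*Proof.* By (3), $\tau_i^*\le2/z_i\le nH$. Worker $i$ is busy for
$$O(\ell E_i)=O\Big(\frac{\ell^2H}{\alpha^2B(c_i+1/n)}\Big)$$
ticks. Both the duration and the total cost are therefore $O(n\ell^2H/(\alpha^2B))$, which gives the first claim.

If $z_i\ge1$, then (4) holds because $m_i(a)\ge1$. Otherwise, Lemma E.1 gives, for all $\tau$ and all $a\in(\tau/2,\tau]$,
$$E_i\le2Mm_i(\tau)+\tau\ell,\qquad |\bar F(a)-F_i(a)|\le\frac\alpha2F_i(a)+\frac{2\ell}{\alpha M},$$
except with probability at most $3\tau_i^*e^{-\ell}$. Since $\tau\ell\le E_i/2$ and $m_i(\tau)\le2m_i(a)$, we have $1/M\le8m_i(a)/E_i$. Hence
$$(1-\alpha)F_i(a)-z_im_i(a)\le G^0(a)\le F_i(a).$$
Also $G^0\le1-\alpha/2\le1-e^{1-\Lambda}$. For $a>\tau_i^*$, the additional error is at most
$$\mathbb P(X_i>\tau_i^*)\le m_i(a)/\tau_i^*\le z_im_i(a).$$
So $F_i-G_i\le\alpha F_i+2z_im_i$ everywhere, which is (4). ∎

### C.2 A Near-Optimal Pair Is Certified

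**Lemma C.2.** *If $H\ge(1+4\delta)J'$ and every $G_i$ is a $\zeta_i$-model, then some pair considered in line 1 is certified and has $D+w\le(1+4\delta)J'$.*

*Proof.* Take a scheduler for $B'=B+b$ tasks with expected loss at most $(1+\delta)J'$. By Markov's inequality, $T+W\le(1+2\delta)J'$ with probability at least $\delta/2$. Split this event according to the interval $(k\delta J',(k+1)\delta J']$ that contains $T$. There are at most $3/\delta$ parts, so one has probability at least $\delta^2/6$.

For that $k$, put $D=\lfloor(k+1)\delta J'\rfloor$, and let $w$ be $(1+2\delta-k\delta)J'$ rounded up to a multiple of $\delta$. Then $D+w\le(1+4\delta)J'\le H$, and the scheduler meets $(B',D,w)$ with probability at least $\delta^2/6$.

Fix $\lambda$ and put $\chi_i'(a)=(\lambda c_i+\zeta_i)a/r$. When $(B',D,w)$ is met, the $\chi'$-cost is at most
$$\frac{\lambda w+\theta B(w+D)/H}{r}\le\frac{\lambda w+\theta B}{r}.$$
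Lemma B.1 and (3) give
$$\frac{\lambda w+\theta B}{r}+\sum_iV_{F_i}(D;\chi_i')\ge B'-\theta B.$$
Multiplying by $r$ and applying Lemma A.2, we obtain
$$\lambda w+\sum_iV_{G_i}(D;\lambda\chi_i)\ge B+b-6\theta B\ge B+\tfrac34b.\qquad∎$$

### C.3 The Total Loss

An *epoch* lasts from an entry to line 1 until the next entry or the end. Call scale $H$ *faulty* if its estimates are not $\zeta_i$-models, or if line 2 is run at this scale and a test errs. A test errs if it passes a plan with $\mathbb P(\psi\le1-3\theta)<1/3$, or rejects one for which this probability exceeds $2/3$.

The first plan always passes and the last never does. Bisection therefore uses $O(\ell)$ tests and has loss $O(\ell^2H)$. By Hoeffding's inequality, each test errs with probability at most $e^{-\ell}$. With Lemma C.1, a scale that is reached is faulty with conditional probability at most $\beta_H=(8KH)^{-3}$.

*Learning.* By Lemma C.2, PTA moves past a scale $H\ge(1+4\delta)J'$ only if that scale is faulty. Summing over scales, the expected loss of lines 1 and 2 is
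$$O\big((1+nB/b^2)\ln^4(nBKJ'/\delta)\big)J'.$$
The probability of passing $k$ such scales is $2^{-\Omega(k^2)}$, so the expected computation is polynomial.

*The final scale is not faulty.* Then $D+w\le(1+4\delta)J'$, either because $H$ is below this value or by Lemma C.2. Lemma B.3(i) shows that the chosen plan and its successor satisfy
$$\mathbb E\psi\le\frac{1-3\theta}{1-\theta}\le1-2\theta,\qquad \mathbb E\psi'\ge\frac{1-3\theta}{1+\theta}\ge1-4\theta.$$
By parts (ii) and (iii) of that lemma, each attempt succeeds with probability at least $1-\delta$. The expected loss of line 3 is at most
$$K\,\frac{1+4\delta}{1-\delta}\,J'\le(1+10\delta)KJ'.$$
PTA returns to line 1 with probability at most $K2^{-R}\le1/(8K)$.

*The final scale is faulty.* This has probability at most $\sum_H\beta_H\le1/(8K)$. Line 3 then contributes at most $\sum_H\beta_HKRH\le1$ to the expected loss.

These bounds hold for every epoch given the past, and another epoch follows with probability at most $1/(4K)$. So $\mathcal C_K$ is at most $1+1/(2K)$ times the bound for one epoch, which proves the theorem. ∎

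## D Proofs of Theorems 5.1 and 5.2

### D.1 Proof of Theorem 5.1

We may assume that $n$ is even, by letting one worker never finish. Put
$$p=\frac{B-b}{2n}\le\frac14,\qquad \gamma=\frac{24b}{B}\le\frac12,\qquad \beta=e^{-b^2/(64B)}\le\frac1{1000K}.$$
Pair the workers, and give pair $k$ an independent uniform sign $\epsilon_k$. Every worker has $h(1)=p$ and $h(a)=0$ for $a\ge3$. The two workers of pair $k$ have $h(2)=p(1+\gamma\epsilon_k)$ and $h(2)=p(1-\gamma\epsilon_k)$. By symmetry, $J$ does not depend on the signs.

*With known signs, two ticks suffice.* Launch on all workers. In the second tick, continue the unfinished tasks with $h(2)>p$ and launch anew on all other workers. The expected number of completions is
$$2np+\tfrac n2(1-p)p\gamma\ge B+2b.$$
The workers' counts are independent and lie in $[0,2]$. By Lemma E.1 with $\vartheta=b/(4B)$, the total is at least $B+b$ with probability at least $1-\beta$. Hence $J(B+b)\le2/(1-\beta)\le2+4\beta$.

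*The signs are learned slowly.* Let $K_0=\lfloor c_0nB/b^2\rfloor$ for a small numerical constant $c_0$, and let $M=3K_0$. For $C$ large, $1\le K_0\le K$. The hazards of the tasks run in tick $t$ sum to at most $np+p\gamma Z_t$. Here $Z_t=\sum_k\epsilon_ky_{k,t}$, and $y_{k,t}\in\{-1,0,1\}$ is determined by the learner's decisions.

The likelihood factorizes over pairs, so the signs are independent given the history before tick $t$. Writing $\bar\epsilon_k$ for the posterior means,
$$\mathbb E|Z_t|\le\sum_k\mathbb E|\bar\epsilon_k|+\sqrt{n/2}.$$
The quantity $\mathbb E|\bar\epsilon_k|$ is the total variation distance between the laws of the history under $\epsilon_k=\pm1$. Each tick gives at most two observations on pair $k$, each with Kullback–Leibler divergence at most $13p\gamma^2$. For $t\le M+1$, the chain rule, convexity and Pinsker's inequality give
$$\mathbb E|\bar\epsilon_k|\le\sqrt{13Mp\gamma^2}=O(\sqrt{c_0}).$$
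So $\mathbb P(|Z_t|>n/24)\le1/100$ when $c_0$ is small and $C$ is large.

*Early rounds take three ticks.* Suppose a round starts in tick $t\le M$. All tasks in that tick are new. If $|Z_{t+1}|\le n/24$, the hazards in ticks $t$ and $t+1$ sum to at most $B-b/2$. By Lemma E.1 with $\vartheta=b/(8B)$, the probability that this happens together with $B$ completions is at most $\beta$.

Let $S$ count the rounds of length at most two that start in the first $M$ ticks. Then $\mathbb ES\le M/50$. The first $K_0$ rounds take at least $3K_0-2S$ ticks, which is at least $2.88K_0$ in expectation. By the same tail bound, every later round has expected length at least $2-\beta$. Averaging over the signs,
$$\mathcal C_K-KJ(B+b)\ge0.88K_0-5K\beta\ge K_0/2.$$
Since $J(B+b)\le3$, some choice of signs gives the claim. ∎

### D.2 Proof of Theorem 5.2

Fix an integer $k_0$ such that $C\sqrt x\ln(2x)\le x$ for all $x\ge k_0$.

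*Step 1: $J(B)=\Theta(\bar J(B))$ for every $B\ge1$.* Take a scheduler with expected loss $x$, and put $D=\lfloor2x\rfloor$. It completes at least $B/2$ tasks in expectation within $D$ ticks. Let $y_i/2$ be the expected busy time of worker $i$ in these ticks.

For the cost $\chi_i'(a)=\rho_i(D)a$, equation (1) gives $V_{F_i}(D;\chi_i')=0$. The process $Z$ in Lemma B.1 is a supermartingale, so $\sum_i\rho_i(D)y_i\ge B$. Thus $(2D,y)$ is feasible, and $\bar J(B)\le6x$.

Conversely, let $(D,y)$ attain $w=\bar J(B)$, and put $k=2k_0$. Let worker $i$ repeat the timeout attaining $\rho_i(D)$ until it has been busy for at least $ky_i$ ticks. By Wald's identity and $V\ge0$,
$$V_{F_i}((k+1)D;\lambda\chi_i)\ge ky_i\big(\rho_i(D)-\lambda c_i\big).$$
Hence $\operatorname{Cap}((k+1)D,kw)\ge2k_0B$. Apply Theorem 4.1(c) with batch size and slack $k_0B$ and with $\delta=1/2$. Repeating attempts gives $J(B)\le2((k+1)D+kw)=O(\bar J(B))$.

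*Step 2: upper bounds.* Minibatch SGD with batch size $k_0B$ needs $K=O(L\Delta/\varepsilon)$ iterations. With known distributions, each has expected loss $O(J(B))$ by subadditivity. With unknown distributions, apply Theorem 4.2 with batch size and slack $k_0B$ and with $\delta=1/2$.

*Step 3: lower bound.* We use the construction of Arjevani et al. (2023) for zero-respecting methods. It provides a function $f$ and a gradient oracle satisfying the assumptions of Section 1.1, in dimension $d=\Omega(L\Delta/\varepsilon)$, with two properties:

- $\|\nabla f(x)\|^2>2\varepsilon$ whenever $x_d=0$.
- Suppose a query is supported on the first $j$ coordinates. Then so is the answer, unless an independent coin with success probability $p=O(1/B)$ succeeds. In that case, the answer is supported on the first $j+1$ coordinates.

Divide the execution into stages. A stage ends when a task launched in that stage completes with a successful coin. By induction, no received gradient has a nonzero $j$-th coordinate before stage $j$ ends. An accurate method must therefore complete $d$ stages with probability at least $1/2$.

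Put $B'=1+\lfloor1/(16p)\rfloor=\Omega(B)$ and $x=J(B')/16$. Call a stage *cheap* if it is completed with loss at most $x$.

Given the past, the tasks launched in a stage are run by a valid scheduler for a fresh round, because older tasks and the coins can be simulated by private randomness. Suppose this scheduler collects $B'$ tasks with loss at most $x$ with probability $q$. Repeating it, cut off at loss $x$, shows that $qJ(B')\le x$. So $q\le1/16$. Also, the first $B'-1$ completions contain a successful coin with probability at most $1/16$. A stage is thus cheap with probability at most $1/8$.

By Markov's inequality, the probability that at least $d/2$ of the first $d$ stages are cheap is at most $1/4$. So with probability at least $1/4$, the loss is at least $dx/2$. Subadditivity gives $J(B')=\Omega(J(B))$, which completes the proof. ∎

## E Technical Lemmas

The first lemma is standard.

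**Lemma E.1.** *Let $\xi_k\in[0,M]$ be adapted, with conditional means $p_k$. Let $\vartheta\in(0,1]$ and $x>0$. For either choice of sign, with probability at least $1-e^{-x}$,*
$$\pm\sum_{k\le l}(\xi_k-p_k)\le\vartheta\sum_{k\le l}p_k+\frac{Mx}{\vartheta}\qquad\text{for all }l.$$

*Proof.* By convexity and $e^{\pm\vartheta}-1\le\pm\vartheta+\vartheta^2$, the conditional mean of $e^{\pm\vartheta\xi_k/M}$ is at most $e^{(\pm\vartheta+\vartheta^2)p_k/M}$. Apply Ville's inequality to the resulting supermartingale. ∎

**Lemma E.2.** *Suppose a deterministic scheduler completes at least $B'$ tasks within $D$ ticks, at total cost at most $w$, on an event $\mathcal E$ of its run with probability $p>0$. Let $x=\ln(1/(p\delta))\le B'$. Then another scheduler never pays more than $w$ and, with probability at least $1-\delta$, completes at least $B'-6\sqrt{B'x}$ tasks within $D$ ticks. It needs only the hazards and the conditional probabilities of $\mathcal E$.*

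*Proof.* A run is determined by one coin for each busy tick of each worker. Order the coins by tick and then by worker. We generate a *virtual* run with the law of the original run conditioned on $\mathcal E$, and the real workers copy its decisions.

For the next coin, let $h$ be the hazard, and let $q$ be the success probability given $\mathcal E$ and the earlier virtual coins. Let $I\sim\mathrm{Ber}(h)$ be the real outcome. If the real task has already finished, its worker rests and $I$ is drawn privately. From $I$, generate the virtual coin $I'\sim\mathrm{Ber}(q)$, with $I'\le I$ if $q\le h$ and $I'\ge I$ otherwise. If $I'>I$, drop the real task and call this virtual completion *false*.

The virtual run lies in $\mathcal E$, and no real task runs longer than its virtual copy. So the real cost is at most $w$. Every virtual completion that is not false corresponds to a real one. It remains to bound the number $\Phi$ of false completions among the first $B'$.

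Put $v=\sqrt{x/B'}\le1$, and attach to each coin the factor
$$(1+v)^{\mathbf 1\{I'>I\}}\,(1+2v^2)^{-I'}\,\Big(\frac hq\Big)^{I'/2}\Big(\frac{1-h}{1-q}\Big)^{(1-I')/2}.$$
If $q\le h$, its conditional mean is at most $\sqrt{hq}+\sqrt{(1-h)(1-q)}\le1$. If $q>h$, put $y=\sqrt{h/q}$. The mean is then
$$\sqrt{(1-h)(1-q)}+\frac{q\,y\,(1+(1-y^2)v)}{1+2v^2}.$$
The first term is at most $1-(h+q)/2$. The second is at most $(h+q)/2$, because
$$y\big(1+(1-y^2)v\big)\le y+2y(1-y)v\le y+\frac{(1-y)^2}2+2y^2v^2\le\frac{1+y^2}2(1+2v^2).$$

The product of the factors is therefore a nonnegative supermartingale. Its square-root terms multiply to $\sqrt{p/\mathbb P(\mathcal E\mid\text{virtual coins so far})}\ge\sqrt p$. Stop at the $B'$-th virtual completion. By Markov's inequality, with probability at least $1-\delta$,
$$\frac{v\Phi}{2}\le\Phi\ln(1+v)\le2v^2B'+\ln\frac1{\delta\sqrt p}\le3x.$$
Hence $\Phi\le6\sqrt{B'x}$. ∎
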